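# Two-Sided Outlier Enumeration by Inspecting the Least Suspicious Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformalized closed testing gives distribution-free lower bounds on the number of outliers in a test set, but it cannot tell whether such a bound is nearly right. This paper asks how many test points must be inspected, and which ones, to obtain a two-sided interval. We show that the inspections should go to the points that look *least* anomalous, because the reference inliers can extrapolate their labels to the whole test set. For monotone likelihood ratios, we determine the shortest attainable interval down to the parametric sampling error, and its exact constant in the Gaussian regime. Both are attained by procedures that are valid in finite samples and do not know the outlier distribution. Under Lehmann's alternatives, they improve polynomially on Neyman allocation and active inference.

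## 1 Introduction

### 1.1 Background and Motivation

Outliers that are too weak to be identified individually can often still be counted. Magnani, Sesia and Solari (2023) develop this idea into a method, ACODE, that compares the conformity scores of a test set with those of reference inliers. By closed testing, it reports a lower confidence bound on the number of outliers.

Such a report is necessarily one-sided. An outlier may be scored exactly like an inlier, so a bank that certifies 500 fraudulent transactions cannot rule out 5,000. The bank can, however, investigate a few transactions and learn their true status. How many investigations does it take to confirm the count, and which transactions should be chosen?

Two answers are customary. Investigators examine the most suspicious cases. Survey statisticians and users of active inference favor the most uncertain ones. With $b$ inspections among $n$ test points, both leave an error of order $n/\sqrt b$.

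A reference sample makes a better strategy possible. Counting outliers is equivalent to counting inliers, and the reference sample shows what fraction of the inliers falls in any region. It is therefore enough to count the inliers in one region, and this is cheapest where there are hardly any outliers.

### 1.2 Contributions and Outline

Table 1 previews the results under Lehmann's alternative, in which each outlier score is the larger of two inlier scores.

| Strategy | Interval length | Inspections for length $n^{2/3}$ |
|---|---|---|
| Closed testing alone | no upper bound | not applicable |
| Inspect only scores above the inlier median | at least $n/\sqrt b$ | at least $n^{2/3}$ |
| Stratified sampling or active inference | at least $n/\sqrt b$ | at least $n^{2/3}$ |
| Algorithm 1 (optimal) | $n/b+n^{3/4}b^{-1/4}$ | $n^{1/3}$ |

*Table 1: Orders of magnitude with $n$ reference inliers, a fixed outlier proportion and $b=o(n)$. Without inspections, every valid lower bound falls short by at least order $n^{2/3}$.*

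Our contributions are as follows.

1. We introduce an audit that inspects test points below a data-driven threshold. It is valid in finite samples (Proposition 2), and its length satisfies an oracle inequality for arbitrary outliers, with no logarithmic loss (Theorem 1).
2. We prove a matching lower bound at each monotone alternative, over all sequential inspection strategies (Theorem 2). Consequently, if closed testing comes within $D$ outliers of the truth, and $D$ exceeds the parametric sampling error, then about $n/D$ inspections confirm the count to that accuracy (Corollary 1). Existing designs need order $n^2/D^2$.
3. We find the exact asymptotic length of the best interval and the design that replaces Neyman allocation. We attain this length adaptively, with finite-sample coverage (Theorem 3).

Section 2 presents the methods and their guarantees. Section 3 works out examples, Section 4 discusses limitations, and the Appendix contains the proofs.

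### 1.3 Related Work

ACODE combines conformal outlier tests (Bates et al., 2023; Marandon et al., 2024) with the closed testing bounds of Goeman and Solari (2011). Without labels, only a lower bound on the outlier proportion is identified. Its estimation is studied by Genovese and Wasserman (2004), Meinshausen and Rice (2006), Blanchard et al. (2010) and Patra and Sen (2016).

Our estimator corrects that of Storey (2002) by subtracting the outliers estimated from the inspections. It can also be read as a capture–recapture estimator (Chapman, 1951), and we do not claim the underlying identity as new. Our threshold rule resembles the min-Storey estimator of Gao and Roquain (2026), with a pseudo-count that grows with the budget. Preserving validity by tuning on an unordered pooled sample is a device of Marandon et al. (2024) and Magnani et al. (2023).

Estimating a prevalence from cheap scores and costly labels is the subject of two-phase sampling (Neyman, 1938; Tenenbein, 1970), prediction-powered inference (Angelopoulos et al., 2023) and active inference (Zrnic and Candès, 2024). These methods may use external data to train predictions, but their coverage does not rely on those data. Theorem 2 shows that this restricts them to the rate $b^{-1/2}$.

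Closer to our design, Anthony and Salehzadeh Nobari (2026) audit the items excluded by a screening system to bound how many relevant items that pool contains. The term $n/b$ in our lower bound uses the same planting argument as theirs. Our target also includes the outliers outside the audited pool, and the pool itself must be chosen.

Perini et al. (2020) estimate a class prior during active positive-unlabeled learning, and Mansouri et al. (2026) bound the label complexity of learning a classifier in that setting. Black and Ye (2025) use the same kind of query as we do, for uniformity and closeness testing. We know of no earlier optimality theory for intervals that combine reference inliers with inspections. In judging length at each alternative separately, we follow Cai, Low and Xia (2013).

## 2 Methodology

Section 2.1 states the problem, and Section 2.2 solves an idealized version of it. Section 2.3 gives a practical audit, whose optimality is established in Section 2.4. Section 2.5 refines it to attain the best constant.

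### 2.1 Setup and Problem Statement

A classifier trained on separate data assigns scores $X_1,\dots,X_m$ to the reference inliers and $Y_1,\dots,Y_n$ to the test points. Larger scores are more anomalous. The test set consists of inliers $I_0$ and outliers $I_1$, of unknown sizes $n_0$ and $n_1$. All scores are independent, with

$$X_i\sim F,\qquad Y_j\sim F\ \ (j\in I_0),\qquad Y_j\sim F_j\ \ (j\in I_1).\tag{1}$$

Here $F$ is continuous and unknown. The $F_j$ are arbitrary and may equal $F$. We write $N=\min(m,n)$.

An *audit with budget $b$* sees all scores and then inspects at most $b$ test points, learning whether each is an outlier. Its choices may be sequential and randomized. It reports an interval $[L,U]$, and it is *valid* if

$$\mathbb P(L\le n_1\le U)\ge 1-\alpha$$

under every instance of (1). A closed testing bound $d$ gives the valid audit $[d,n]$.

We compare valid audits under the mixture alternative of Shiraishi (1985). Each test point is independently an outlier with probability $\theta\le 1/2$, and

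$$\text{outlier scores have c.d.f. } G(F),\text{ where } G \text{ has a nondecreasing density } g \text{ on }[0,1].\tag{2}$$

Given the labels, this is an instance of (1). Let $\rho=1-\theta$. A test point with quantile $u=F(Y_j)$ is an outlier with odds and probability

$$\lambda(u)=\frac{\theta g(u)}{\rho},\qquad \pi(u)=\frac{\lambda(u)}{1+\lambda(u)}.$$

The test quantiles have density $q=\rho(1+\lambda)$.

The density $g$ is nondecreasing when the score is an increasing function of the likelihood ratio. In that case the proofs of our lower bounds apply unchanged to audits that see the raw data. Assumption (2) is never needed for validity.

### 2.2 Which Points Are Worth Inspecting?

Imagine that the samples are so large that $F$ and $q$ are known. Then $\rho$ can be any number in $[0,q_*]$, where $q_*=q(0+)$, and only inspections carry information about it. The following comparison is in the sense of Blackwell (1953).

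**Proposition 1.** *If $F$ and $q$ are known, the answers to any $b$ sequential inspections can be simulated, without knowing $\rho$, from $b$ independent $\mathrm{Bernoulli}(\rho/q_*)$ variables.*

*Proof.* A point with quantile $u$ is an inlier with probability $\rho/q(u)$. Answer "inlier" when both the next Bernoulli variable and an independent $\mathrm{Bernoulli}(q_*/q(u))$ variable equal one. ∎

These Bernoulli variables are what inspections at the very bottom of the score range would return. Every other inspection is a noisy copy of one made there. If $g(0+)=0$, the variables all equal one, which confines $\rho$ to an interval of length $O(1/b)$.

### 2.3 A Conformal Audit

With finite samples, the audited region must be large enough for its inlier probability to be estimated. Suppose we audit the region $u\le t$, which contains $K(t)$ outliers. The squared relative error in $n_0$ is then of order

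$$\frac{1}{Nt}+\frac{K(t)}{nbt}+\frac1{b^2}.$$

Although $K(t)$ is unobserved, $K(t)/t$ can be estimated without labels up to an additive constant. Algorithm 1 uses this fact to choose $t$ before making any inspections.

Let $\mathrm{Hyp}(T,s,r)$ denote the law of the number of marked items in $r$ draws without replacement from $T$ items, of which $s$ are marked. A value is *compatible* with a law if both tail probabilities at that value exceed $\alpha/4$. In both algorithms below, the output is $[0,0]$ if nothing is retained.

> **Algorithm 1: Conformal audit**
>
> **Input:** reference and test scores, a budget $b\le N/2$, and a level $\alpha$.
>
> 1. Take two disjoint sets of $M=\lfloor N/2\rfloor$ reference scores, one for calibration and one for tuning. Sort the tuning scores as $X'_{(1)}\le\dots\le X'_{(M)}$.
> 2. Let $Z_r$ count the calibration and test scores that are at most $X'_{(r)}$. Set $\tau=X'_{(\hat r)}$, where $\hat r$ minimizes $(Z_r+bn/M)/r$.
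> 3. Let $x$ and $y$ be the numbers of calibration and test scores that are at most $\tau$. Inspect $\min(b,y)$ of these $y$ test points, chosen uniformly at random. Let $\nu$ be the number of outliers found.
> 4. Retain an integer pair $(k,l)$, with $0\le k\le y$ and $y-k\le l\le n-k$, if $\nu$ is compatible with $\mathrm{Hyp}(y,k,\min(b,y))$ and $x$ is compatible with $\mathrm{Hyp}(M+l,M,x+y-k)$.
>
> **Output:** the smallest interval containing $n-l$ for every retained pair.

**Proposition 2.** *Algorithm 1 is valid.*

The proof uses only exchangeability. It therefore also covers scores learned from the unordered calibration and test data, as in ACODE.

### 2.4 Optimality of the Conformal Audit

The first guarantee makes no assumption about the outliers.

**Theorem 1.** *Assume (1), and let $K(t)=|\{j\in I_1:F(Y_j)\le t\}|$. For every $\eta>0$ there is $C=C(\alpha,\eta)$ such that, with probability at least $1-\eta$ given the outlier scores, Algorithm 1 satisfies*

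$$U-L\le Cn\left(\frac1b+\inf_{0<t\le1}\sqrt{\frac1{Nt}+\frac{K(t)}{nbt}}\right).$$

Under (2), define

$$t_b=\max\{t\in[0,1]:\theta G(t)\le b/N\},\qquad \varepsilon_b=\frac1b+\frac1{\sqrt{Nt_b}}.\tag{3}$$

Since $\mathbb EK(t_b)\le nb/N$, Theorem 1 and Markov's inequality give $U-L\le C(\alpha,\eta)\,n\varepsilon_b$ with probability at least $1-\eta$. When $m\ge n$, definition (3) has a simple reading: *audit the lowest-scoring region that contains about $b$ outliers.*

The next result shows that no audit does better, even one designed for the true $\theta$ and $g$.

**Theorem 2.** *Assume (2). For every $\eta>0$ there are $c,C>0$, depending only on $\eta$, such that each of the following holds with probability at least $1-\alpha-\eta$ for every valid audit with budget $b$.*

*(i) $U-n_1\ge cn\varepsilon_b-Cn/\sqrt N$.*

*(ii) If $Nt_b\le b^2$, then $n_1-L\ge cn\varepsilon_b-Cn/\sqrt N$.*

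*(iii) If the audit stays valid whatever the distribution of the reference scores, then*
$$U-n_1\ge \frac{cn}{\sqrt b}\int_0^1\min\{1,\sqrt{\lambda(u)}\}\,du-C\sqrt n.$$

*(iv) If the audit inspects only points with $F(Y_j)\ge t$, then*
$$U-n_1\ge \frac{cn}{\sqrt b}\min\{1,\sqrt{\lambda(t)}\}-C\sqrt n.$$

Thus $n\varepsilon_b$ is the optimal length, up to constants and the parametric error $n/\sqrt N$. That error is negligible if $b=o(\sqrt N)$ or $t_b\to0$. Parts (iii) and (iv) give the middle rows of Table 1.

Part (ii) also constrains bounds that use no inspections. This connects the cost of an audit to the accuracy of closed testing.

**Corollary 1.** *Assume (2), $\alpha<1/4$ and $N\ge6$. Let $d$ be any valid lower confidence bound for $n_1$ computed from the scores alone. Suppose that $\mathbb P(n_1-d\le D)\ge1/2$ for some $D\in[n/\sqrt N,n]$. Then Algorithm 1 with $b=\lceil n/D\rceil$ satisfies $U-L\le C(\alpha,\eta)D$ with probability at least $1-\eta$.*

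By part (i), a budget of order $n/D$ is necessary. By part (iii), audits whose coverage does not rely on the reference sample need order $n^2/D^2$ at any fixed alternative with $\theta>0$.

### 2.5 The Efficient Audit

When the second term of $\varepsilon_b$ dominates, the errors are approximately Gaussian and we can ask for the best constant. We replace the audited region by a weight function $f$ and define

$$V=\min_{f\ge0,\ \int f=1}\left\{\frac1{N_*}\int_0^1 f^2+\frac1b\Big(\int_0^1 f\sqrt\lambda\Big)^2\right\},\qquad \frac1{N_*}=\frac1m+\frac1{n\rho}.\tag{4}$$

The minimizer is proportional to $(a-\sqrt\lambda)_+$ for a constant $a$. The corresponding design inspects a point with probability proportional to

$$\big(a-\sqrt{\lambda(u)}\big)_+\sqrt{\pi(u)(1-\pi(u))}.\tag{5}$$

The second factor is Neyman allocation. The first factor is due to the reference sample, and it vanishes at all sufficiently suspicious points.

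Algorithm 2 learns this design from a pilot sample. It uses augmented inverse probability weights (Robins et al., 1994), as active inference does. It obtains finite-sample coverage from a Berry–Esseen correction, in the spirit of Romano and Wolf (2000). Below, $\Phi$ is the standard normal c.d.f.

> **Algorithm 2: Efficient conformal audit**
>
> **Input:** reference and test scores, a budget $b$, a level $\alpha$, and $\delta\in(0,\alpha/2)$.
>
> Set aside a random fraction $\delta$ of each sample as a pilot, leaving $m'$ reference and $n'$ test points. Each of Steps 1–3 uses a fresh third of the pilot.
>
> 1. Inspect $\lceil\sqrt b\rceil$ pilot test points. Let $\hat\rho$ be the fraction of inliers, and set $1/\hat N=1/m+1/(n\hat\rho)$.
> 2. Take $\lceil N/b\rceil$ pilot test points. Inspect them in increasing order of score until an outlier appears. Let $\hat t$ be the fraction of pilot reference scores below it. Set $J=\lceil\min\{1/\hat t,\ b^2/(N\hat t)\}^{1/10}\rceil$ and $w=\hat t/J$.
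> 3. Form $J^2$ consecutive strata with upper endpoints at the pilot reference quantiles of order $w,2w,\dots,J^2w$. In stratum $j$, inspect $\lfloor b/J^3\rfloor$ random pilot test points. Let $\hat\pi_j$ be the fraction of outliers, and set $r_j=\sqrt{\hat\pi_j/(1-\hat\pi_j)}+J^3/\sqrt b$.
> 4. Choose $f_j\ge0$ with $w\sum_jf_j=1$ to minimize $w\sum_jf_j^2/\hat N+\hat\mu^2/b$, where $\hat\mu=w\sum_jf_jr_j$. Let $\hat f$ equal $f_j$ on stratum $j$ and zero elsewhere.
> 5. Inspect each remaining test point in stratum $j$ independently with probability
> $$e_j=\min\Big\{1,\frac{(1-\delta)b\,f_jr_j(1-\hat\pi_j)}{n'\hat\rho\hat\mu}\Big\}.$$
> Let $\xi_i$ and $O_i$ indicate that point $i$ is inspected and that it is an outlier. Set $\psi_i=f_j\{1-\hat\pi_j-\xi_i(O_i-\hat\pi_j)/e_j\}$, with $\psi_i=0$ if $\hat f(Y_i)=0$.
> 6. With sums over the remaining points, retain $l\in\{0,\dots,n'\}$ if
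> $$\Big|\sum\psi_i-\frac l{m'}\sum\hat f(X_i)\Big|\le z_\delta\Big(\sum\psi_i^2+\frac{l^2}{m'^2}\sum\hat f(X_i)^2\Big)^{1/2}+C_\delta B.$$
> Here $z_\delta=\Phi^{-1}(1-\alpha/2+\delta)$, $B=\max_{j:f_j>0}f_j(1+1/e_j+n/m')$, and $C_\delta=C(z_\delta,\delta)$ is given by Lemma A3.
>
> **Output:** the smallest interval containing $n(1-l/n')\pm n/\sqrt{\delta n'}$ for every retained $l$. If a step cannot be completed with the available data and budget, output $[0,n]$.

**Theorem 3.** *Algorithm 2 is valid for all $m,n,b$. Now assume (2), with fixed $\theta>0$ and fixed $g$ positive on $(0,1)$. Suppose $b/N\to0$ and $b^2/(Nt_b)\to\infty$. Put $\sigma=n\rho\sqrt V$ and $z=\Phi^{-1}(1-\alpha/2)$.*

*(i) If valid audits with budget $b$ satisfy $\mathbb P(U-L\le\ell\sigma)\to1$, then $\ell\ge2z$.*

*(ii) For every $\ell>2z$ there is $\delta$, depending only on $\ell$ and $\alpha$, such that Algorithm 2 satisfies $\mathbb P(U-L\le\ell\sigma)\to1$.*

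The optimal length is therefore $2zn\rho\sqrt V$, and not knowing $F$, $\theta$ or $g$ costs nothing to first order.

## 3 Examples

### 3.1 Lehmann's Alternatives

Let $G(u)=u^k$ with $k>1$ (Lehmann, 1953). For $b\le N\theta$,

$$\varepsilon_b=\frac1b+\frac1{\sqrt N}\Big(\frac{N\theta}b\Big)^{1/(2k)}.$$

For fixed $\theta$, the length decreases like $n/b$ until $b$ reaches order $N^{(k-1)/(2k-1)}$. Beyond that order, Theorem 3 applies as long as $b=o(N)$.

Substituting $f\propto(1-(u/t)^{(k-1)/2})_+$ in (4) gives the value $(k+1)/(kN_*t)+\theta t^{k-1}/(k\rho b)$. Minimizing over $t$ yields

$$V=\frac{k+1}{(k-1)N_*t},\qquad t^k=\frac{(k+1)\rho b}{(k-1)\theta N_*}.$$

For $k=2$, the optimal length is $2zn\rho\{3\theta/(\rho N_*b)\}^{1/4}$.

As an illustration, take $k=2$, $m=n=10^6$, $\theta=0.1$ and $b=1000$. Design (5) inspects nothing above the 24th inlier percentile, and $V\approx2.65\times10^{-5}$. The corresponding variance for oracle Neyman allocation is $(\int\sqrt\lambda)^2/b\approx9.88\times10^{-5}$. By these asymptotic formulas, it would need about 3.7 times as many inspections.

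### 3.2 Heavier Overlap

If inlier scores are standard normal and outliers are shifted by $a>0$, then $G(t)/t=\exp\{-(a+o(1))\sqrt{2\log(1/t)}\}$ as $t\to0$. For $b=N^\beta$ with $0<\beta<1$,

$$\varepsilon_b=b^{-1/2}\exp\Big\{-(a+o(1))\sqrt{(1-\beta)\log(N)/2}\Big\}.$$

The gain is unbounded but no longer polynomial.

If $g(0+)>0$, some outliers cannot be certified without labels. Then $bV\to\lambda(0+)$, as shown in Appendix A3. The rate is $b^{-1/2}$, but the average $\int\sqrt\lambda$ in Neyman's constant is replaced by the minimum $\sqrt{\lambda(0+)}$.

## 4 Discussion

An audit of the lowest scores also counts the outliers in regions that were never inspected. Let $\hat F$ be the empirical c.d.f. of the reference scores. By the Dvoretzky–Kiefer–Wolfowitz inequality, the number of test inliers above $y$ equals $n_0(1-\hat F(y))$ up to $O_{\mathbb P}(n/\sqrt N)$, uniformly in $y$. One interval for $n_0$ therefore gives simultaneous two-sided bounds for all score thresholds.

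The gains rely on error-free inspections and on reference inliers that are exchangeable with the test inliers. Theorem 2(iii) shows that some reliance on the reference sample is unavoidable. Our results are theoretical, and the constants in Algorithm 2 were chosen for the proof rather than for moderate samples. We have not determined the optimal length below $n/\sqrt N$, or the best way to divide a budget between counting outliers and improving the classifier.

# Appendix

## A1 Proofs for the Conformal Audit

**Proof of Proposition 2.** Let $K$ be the number of outliers with score at most $\tau$. Condition on the tuning scores, the outlier scores, and the unordered collection of calibration and test inlier scores. This fixes $\tau$ and $x+y-K$. The calibration set is a uniformly random $M$-subset of the $M+n_0$ inliers, so $x\sim\mathrm{Hyp}(M+n_0,M,x+y-K)$.

Given all scores, $\nu\sim\mathrm{Hyp}(y,K,\min(b,y))$. Each compatibility check fails with probability at most $\alpha/2$. Hence $(K,n_0)$ is retained with probability at least $1-\alpha$. ∎

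**Proof of Theorem 1.** Condition on the outliers and transform all scores by $F$, so that inliers are uniform. The symbol $\lesssim$ hides constants depending only on $\alpha$ and $\eta$. Since $U-L\le n$, we may assume that $b$ exceeds any such constant.

Put $s=bn/M\le n$, $R(t)=(K(t)+s)/t$ and $R_*=\inf_tR(t)\le2n$. As $M\ge N/3$, it suffices to prove

$$U-L\lesssim n/b+\sqrt{nR_*/b}.\tag{A1}$$

Choose $t_*$ with $R(t_*)\le2R_*$. Then $t_*\ge s/(4n)=b/(4M)$.

*Step 1: uniform bounds.* If $H$ is the empirical c.d.f. of $k$ independent uniforms, then $H(t)/t$ is a martingale as $t$ decreases. Doob's inequalities give

$$\mathbb P\Big(\sup_t\frac{H(t)}t\ge A\Big)\le\frac1A,\qquad \mathbb P\Big(\inf_{t\ge a}\frac{H(t)}t\le\frac12\Big)\le\frac4{ka}.\tag{A2}$$

Now let $H$ be the empirical c.d.f. of the tuning scores. Let $I(t)$ count the calibration and test inliers with score at most $t$, and put $M'=M+n_0\le2n$ and $W(t)=I(t)-M'H(t)$. Then $W(t)/t$ is a centered martingale as $t$ decreases, and

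$$\operatorname{Var}W(t)\le(M'+M'^2/M)t\le6n^2t/M.$$

We claim that, with probability at least $1-192/A$,

$$|W(t)|\le s/2+Ant/b\quad\text{for all }t.\tag{A3}$$

By Doob's inequality, a violation in $[a,2a]$ has probability at most $24n^2a/\{M(s/2+Ana/b)^2\}$. For any $\beta,\gamma>0$, splitting a sum over dyadic $a$ at $\beta/\gamma$ shows that $\sum_a a/(\beta+\gamma a)^2\le4/(\beta\gamma)$. Here $\beta\gamma=An^2/(2M)$, which proves the claim.

Take $A$ and then $b$ large. With probability at least $1-\eta/2$, inequality (A3) holds, $H(t_*)\ge t_*/2$, and both $H(t)\le At$ and $I(t)\le2Ant$ hold for all $t$. We work on this event.

*Step 2: the selected threshold.* The threshold $\tau$ minimizes

$$\frac{I(t)+K(t)+s}{H(t)}-M'=\frac{K(t)+s+W(t)}{H(t)}$$

over the tuning scores. Since $I+K$ is nondecreasing, it also minimizes this expression over all $t$ with $H(t)>0$. The value at $t_*$ is at most $6R_*+2An/b$. Hence

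$$K(\tau)+s/2-An\tau/b\le(6R_*+2An/b)A\tau,$$

and therefore

$$R(\tau)\lesssim R_*+n/b\lesssim n.\tag{A4}$$

This implies $\tau\gtrsim b/M$ and $x+y=I(\tau)+K(\tau)\lesssim n\tau$. Applying (A2) to the calibration scores, with $b$ large, gives $x\ge M\tau/2$ outside a further event of probability $\eta/4$.

*Step 3: the retained pairs.* By Chebyshev's inequality, a compatible value lies within $c_0=2/\sqrt\alpha$ standard deviations of the mean. A hypergeometric variance is at most the corresponding binomial variance.

Write $K=K(\tau)$. If $y\le b$, every retained $k$ equals $K$. Otherwise it satisfies $|\nu-bk/y|\le c_0\sqrt{bk/y}$, and so $|\sqrt\nu-\sqrt{bk/y}|\le c_0$. Outside an event of probability $\eta/4$, the same holds for $K$ with $2/\sqrt\eta$ in place of $c_0$. In either case,

$$|k-K|\lesssim\sqrt{Ky/b}+y/b.$$

The second compatibility condition gives $|xl-M(y-k)|\le c_0\sqrt{(x+y)Mn}$. Every retained $l$ thus satisfies

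$$\Big|l-\frac{M(y-K)}x\Big|\lesssim\sqrt{\frac{nK}{b\tau}}+\frac nb+\frac n{\sqrt{M\tau}}\lesssim\frac nb+\sqrt{\frac{nR(\tau)}b}.$$

The center $M(y-K)/x$ does not depend on the retained pair, so (A4) gives (A1). ∎

## A2 Proofs of Theorem 2 and Corollary 1

We work on the quantile scale of the original $F$. Let $P$ be the uniform law and $Q$ the law with density $q$. An audit's *transcript* consists of the scores, its random seed and the answers it receives. We may assume that no point is inspected twice.

**Lemma A1.** *Let $\omega\in[0,1]$, and let $h$ satisfy $|h|\le1/2$ and $h\ge-\lambda$. Draw reference scores from $P'\propto(1-h)^\omega P$ and test scores from $Q'\propto(1-h)^{\omega-1}Q$. Make each test point an inlier with probability $(1-h)/(1+\lambda)$, evaluated at its score. Given the labels, this is an instance of (1). Its inlier proportion is*

$$\rho'=\rho\,\frac{\int(1-h)^\omega\,dP}{\int(1-h)^{\omega-1}\,dQ}.\tag{A5}$$

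*The Kullback–Leibler divergence of its transcript law from that under (2) is at most*

$$m\chi^2(P'\|P)+n\chi^2(Q'\|Q)+b\sup h^2/\lambda,\tag{A6}$$

*where the supremum is over scores that may be inspected and $0/0=0$.*

*Proof.* The density of test inliers is proportional to $(1-h)^\omega q/(1+\lambda)=\rho(1-h)^\omega$. They therefore have law $P'$, and their total mass is (A5).

Given the scores, the labels are independent. The $\chi^2$ divergence between the two laws of one answer is $h^2/\lambda$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give (A6). ∎

**Proof of Theorem 2.** Suppose a perturbed model has $\rho'\le\rho-\Delta$, and its transcript law is within $\eta/2$ of the original in total variation. In each model, $n_1$ is within $\sqrt{n/\eta}$ of its mean with probability at least $1-\eta/4$.

By validity, $U\ge n(1-\rho')-\sqrt{n/\eta}$ with probability at least $1-\alpha-\eta/4$ in the perturbed model. Transferring this event to the original model gives

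$$\mathbb P\big(U-n_1\ge n\Delta-2\sqrt{n/\eta}\big)\ge1-\alpha-\eta.\tag{A7}$$

If instead $\rho'\ge\rho+\Delta$, the same bound holds for $n_1-L$. Below, $c_1=\min(\eta/6,1/2)$.

*(i)* First take $h\equiv c_1/b$. The scores keep their law, and each answer changes by at most $c_1/b$ in total variation. So (A7) holds with $\Delta=c_1/(2b)$. This suffices if $t_b>1/2$, because the other term of $\varepsilon_b$ is then at most $\sqrt{2/N}$.

Suppose now that $t=t_b\le1/2$, so that $\theta G(t)=b/N$. Convexity of $G$ gives $G(t)\le t$, hence $Nt\ge b\ge1$. It also gives

$$\lambda(u)\ge\theta G(t)/t=b/(Nt)\qquad(u>t).\tag{A8}$$

Take $h=a\mathbf 1\{u>t\}$ with $a=c_1/\sqrt{Nt}$. Set $\omega=1$ if $m\le n$, and $\omega=0$ otherwise. Only the smaller sample then changes its law.

Up to normalization, its density is multiplied by a function that equals one above $t$. On $[0,t]$, this function is at least $1/2$ and within $2a$ of one. That set has probability at most $t$ under both $P$ and $Q$. The $\chi^2$ divergence per observation is therefore at most $16a^2t$.

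By (A6) and (A8), the total divergence is at most $17c_1^2$. Pinsker's inequality bounds the total variation by $3c_1\le\eta/2$. Finally, (A5) gives $\rho-\rho'\ge a/6$. Applying (A7) with the larger of the two values of $\Delta$ proves (i).

*(ii)* Here $\varepsilon_b\le2/\sqrt{Nt_b}$. If $t_b>1/2$, the claim follows from validity when $C$ is large. Otherwise use $h=-a\mathbf 1\{u>t\}$. This is allowed because $Nt\le b^2$ and (A8) imply $a\le\lambda(u)$ for $u>t$. The divergence bound is unchanged, and $\rho'-\rho\ge a/6$.

*(iii)* Take $\omega=1$ and $h=c_1\min(1,\sqrt\lambda)/\sqrt b$, but keep the original law of the reference scores. By assumption the audit remains valid. The divergence is at most $c_1^2$, and $\rho-\rho'=\rho\int h$.

*(iv)* Take $h\equiv c_1\min(1,\sqrt{\lambda(t)})/\sqrt b$. The scores keep their law, the divergence is at most $c_1^2$, and $\rho-\rho'=\rho h$. ∎

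**Proof of Corollary 1.** We have $b\le\lceil\sqrt N\rceil\le N/2$. By Theorem 1, it suffices to show that $n\varepsilon_b\le C'D$ for an absolute constant $C'$.

If $Nt_b>b^2$, then $n\varepsilon_b\le2n/b\le2D$. Otherwise apply Theorem 2(ii) to $[d,n]$ with $\eta=1/4$. Its event has probability greater than $1/2$, so it intersects $\{n_1-d\le D\}$. Hence $cn\varepsilon_b\le D+Cn/\sqrt N\le(1+C)D$. ∎

## A3 Proof of Theorem 3

### A3.1 The Variational Problem

Since $\sqrt\lambda\in L^2$, the objective in (4) is continuous, coercive and strictly convex on $L^2$. It has a unique minimizer $f$. Let $\mu=\int f\sqrt\lambda$.

At the optimum, $f/N_*+\mu\sqrt\lambda/b$ equals a constant where $f>0$, and is at least that constant elsewhere. Integrating against $f$ identifies the constant as $V$. Thus

$$f=N_*\big(V-\mu\sqrt\lambda/b\big)_+\le N_*V.\tag{A9}$$

The assumptions imply $t_b\to0$ and, eventually, $Nt_b\ge b$, so $b\to\infty$. Also $N/3\le N_*\le N$.

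Using the uniform density on $[0,t_b]$ in (4) gives $V\le5/(Nt_b)$. Conversely, $f$ has at least half its mass on one side of $t_b$. Cauchy–Schwarz on the left side, or (A8) on the right, gives $V\ge1/(4Nt_b)$. Consequently,

$$V\asymp1/(Nt_b),\qquad bV\le5,\qquad NV\to\infty,\qquad b^2V\to\infty.\tag{A10}$$

Write $\lambda_0=\lambda(0+)$. We have $bV\ge\mu^2\ge\lambda_0$. Uniform densities on short fixed intervals $[0,t]$ give $\limsup bV\le\lambda_0$. Hence $bV\to\lambda_0$. We also need

$$\int f^2\lambda=o(N_*V).\tag{A11}$$

By (A9), $\sqrt\lambda\le bV/\mu$ wherever $f>0$. If $\lambda_0=0$, this gives $\int f^2\lambda\le N_*V\cdot bV=o(N_*V)$. If $\lambda_0>0$, then $\lambda$ is uniformly bounded where $f>0$, and $\int f^2/(N_*V)=1-\mu^2/(bV)\to0$. This proves (A11).

### A3.2 The Lower Bound

**Lemma A2.** *Suppose the likelihood ratio of $\mathbb P'$ to $\mathbb P$ is $\Lambda=\prod_i(1+\zeta_i)$, where the $\zeta_i$ are martingale differences under $\mathbb P$. Assume deterministic bounds $|\zeta_i|\le\epsilon\to0$ and $\sum_i\mathbb E(\zeta_i^2\mid\text{past})\le a^2+o(1)$. Then $\mathbb P'$ is contiguous to $\mathbb P$, and $\limsup\mathrm{TV}(\mathbb P,\mathbb P')\le2\Phi(a/2)-1$.*

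*Proof.* Let $v_i$ be the conditional variances. The partial products of $(1+\zeta_i)^2/(1+v_i)$ form a martingale, so $\mathbb E\Lambda^2\le e^{a^2+o(1)}$. This gives contiguity.

Append factors $1\pm\epsilon$ with independent fair signs until the total conditional variance is at least $a^2$. By Jensen's inequality, this can only increase $\mathbb E|\Lambda-1|$. The total conditional variance is now $a^2+o(1)$.

A martingale array with uniformly vanishing increments and conditional variance tending to $a^2$ converges in law to $\mathcal N(0,a^2)$ (Hall and Heyde, 1980, Corollary 3.1). Moreover, $\sum(\zeta_i^2-v_i)\to0$ in $L^2$. Hence $\log\Lambda\Rightarrow\mathcal N(-a^2/2,a^2)$. The second-moment bound gives uniform integrability, so $\frac12\mathbb E|\Lambda-1|\to2\Phi(a/2)-1$. ∎

**Proof of Theorem 3(i).** Put $v=\sqrt V$ and $\kappa=\sqrt{v/b}$. Then $\kappa=o(v)$ and $b\kappa\to\infty$. Define

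$$h_0=v-\frac f{N_*v}=\min\Big\{v,\frac{\mu\sqrt\lambda}{bv}\Big\},\qquad h=(h_0-\kappa)_+.$$

Eventually,

$$0\le v-\kappa-h\le\frac f{N_*v},\qquad \frac{bh^2}\lambda\le\frac{\mu^2}{bV},\qquad \frac h\lambda\le\frac1{b\kappa}.\tag{A12}$$

The last inequality holds because $h_0^2\le\lambda/b$, and $h_0>\kappa$ wherever $h>0$.

For fixed $s\ge0$, let $\mathbb P_s$ be the model of Lemma A1 with perturbation $sh$ and $\omega=N_*/m$. Note that $1-\omega=N_*/(n\rho)$.

By (A10) and (A12), $\int h\,dP=v(1+o(1))$. Since $h$ and $q$ are nondecreasing, $\int h\,dP\le\int h\,dQ\le v$. Expanding (A5) gives $\rho'=\rho\{1-sv+o(v)\}$. As $\sqrt n=o(\sigma)$,

$$(n_1-n\theta)/\sigma\to s\quad\text{in }\mathbb P_s\text{-probability}.\tag{A13}$$

Now consider the likelihood ratio of the transcript under $\mathbb P_{s'}$ to that under $\mathbb P_s$. By (A12), all its factors tend to one uniformly.

A reference score contributes a normalized version of $\{(1-s'h)/(1-sh)\}^\omega$. As a function of $h$, this has Lipschitz constant at most $(1+o(1))\omega|s-s'|$. The reference density under $\mathbb P_s$ is uniformly $1+o(1)$. By (A12), the factor therefore has variance at most

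$$(1+o(1))(s-s')^2\omega^2\frac{\int f^2}{N_*^2V}.$$

The same bound holds for a test score, with $1-\omega$ and $\int f^2q$ in place of $\omega$ and $\int f^2$. An answer contributes conditional variance $(s-s')^2h^2/\{(1-sh)(\lambda+sh)\}$.

Adding these terms and using (A11), the total conditional variance is at most

$$(1+o(1))(s-s')^2\Big\{\frac{\int f^2}{N_*V}+\frac{\int f^2\lambda}{N_*V}+\frac{\mu^2}{bV}\Big\}=(s-s')^2+o(1).$$

Lemma A2 thus applies with $a=|s-s'|$.

Fix $\ell'>\ell$ and an integer $k$. For $j=0,\dots,k$, let $E_j$ be the event that $(L+U)/2$ is strictly within $\ell'\sigma/2$ of $n\theta+j\ell'\sigma$. These events are disjoint. By contiguity, $U-L\le\ell\sigma$ with probability tending to one under each $\mathbb P_{j\ell'}$. Validity and (A13) then give $\liminf\mathbb P_{j\ell'}(E_j)\ge1-\alpha$.

If $p_j$ denotes the transcript density under $\mathbb P_{j\ell'}$, then

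$$\sum_{j=0}^k\mathbb P_{j\ell'}(E_j)\le\int\max_jp_j\le1+\sum_{j<k}\int(p_{j+1}-p_j)_+.$$

Hence $(k+1)(1-\alpha)\le1+k\{2\Phi(\ell'/2)-1\}$. Letting $k\to\infty$ and $\ell'\downarrow\ell$ gives $\ell\ge2z$. ∎

### A3.3 Validity of Algorithm 2

**Lemma A3.** *For $z,\delta>0$ there is $C=C(z,\delta)$ with the following property. If the $T_i$ are independent, $|T_i|\le B$ and $\sum\mathbb ET_i=0$, then*

$$\mathbb P\Big(\big|\textstyle\sum T_i\big|>z\sqrt{\sum T_i^2}+CB\Big)\le2\Phi(-z)+\delta.$$

*Proof.* Let $\varsigma^2=\operatorname{Var}\sum T_i$ and $S^2=\sum\mathbb ET_i^2\ge\varsigma^2$. Take $C=A/\sqrt\delta$, with $A>1$ chosen below. If $\varsigma\le AB$, Chebyshev's inequality suffices.

Suppose $\varsigma>AB$. Since $\operatorname{Var}\sum T_i^2\le B^2S^2$, we have $\sum T_i^2\ge(1-A^{-1/2})S^2$ with probability at least $1-1/A$. The Berry–Esseen theorem bounds the Kolmogorov distance of $\sum T_i/\varsigma$ from the standard normal by $\sum\mathbb E|T_i-\mathbb ET_i|^3/\varsigma^3\le2/A$.

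The probability in question is therefore at most $2\Phi(-z\sqrt{1-A^{-1/2}})+5/A$. Choose $A$ so that this is at most $2\Phi(-z)+\delta$. ∎

Condition on the pilot, and let $n_0'$ be the number of remaining test inliers. Define the $\psi_i$ as if the budget were unlimited. This is harmless, since stopping early yields $[0,n]$.

An inlier has $\mathbb E\psi_i=\mathbb E\hat f(X_1)$, and an outlier has $\mathbb E\psi_i=0$. Lemma A3 thus applies to the terms $\psi_i$ and $-n_0'\hat f(X_i)/m'$. It shows that $n_0'$ is retained except with probability $\alpha-\delta$.

Over the random split, $n_0'/n'$ has mean $n_0/n$ and variance at most $1/(4n')$. So $|nn_0'/n'-n_0|\le n/\sqrt{\delta n'}$ except with probability $\delta$. This proves validity. ∎

### A3.4 Efficiency of Algorithm 2

**Proof of Theorem 3(ii).** We work on the quantile scale and condition each step on the preceding ones. Inequalities below hold with probability tending to one. Step 1 gives $\hat\rho\to\rho$ and $\hat N/N_*\to1$ in probability.

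*The scale.* Let $u_1$ be the lowest outlier quantile in Step 2. Then $\mathbb P(u_1>t)=(1-\theta G(t))^{\lceil N/b\rceil}$. For fixed $A>1$, convexity gives $\theta G(At_b)\ge Ab/N$ and $\theta G(t_b/A)\le b/(AN)$. Thus, eventually,

$$\mathbb P(u_1>At_b)\le e^{-A},\qquad \mathbb P(u_1\le t_b/A)\le2/A.$$

Since $mt_b\to\infty$, we have $\hat t/u_1\to1$. Both $\hat t/t_b$ and its reciprocal are therefore bounded in probability. By (A10), $J\to\infty$ in probability and

$$J^{10}=O_{\mathbb P}(\min\{1/t_b,\ b^2V\})=O_{\mathbb P}(b).\tag{A14}$$

Step 2 uses $O_{\mathbb P}(Nt_b/b)=o_{\mathbb P}(b)$ inspections. Steps 1 and 3 use at most $\lceil\sqrt b\rceil+b/J=o_{\mathbb P}(b)$.

*The strata.* Let $w_j$ be the length of stratum $j$. It is a sum of uniform spacings, and $\mathbb E(w_j/w-1)^2=O(1/(mw))=O_{\mathbb P}(J/b)$. A union bound over the $J^2$ strata gives $\max_j|w_j/w-1|\to0$. The same argument shows that each stratum contains enough pilot test points for Step 3.

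By (A14), all strata lie in $[0,1/2]$. The averages $\lambda_j$ of $\lambda$ over the strata are therefore bounded. Put $\pi_j=\lambda_j/(1+\lambda_j)$. A test point falls in stratum $j$ with probability $\rho w_j/(1-\pi_j)$, and is then an outlier with probability $\pi_j$.

The binomial proportions satisfy $\mathbb E(\sqrt{\hat\pi_j}-\sqrt{\pi_j})^2\le1/\lfloor b/J^3\rfloor$. So the largest of these errors is $O_{\mathbb P}(J^{5/2}/\sqrt b)$. With $\gamma=J^3/\sqrt b$, it follows that for all $j$,

$$\sqrt{\lambda_j}+\gamma/2\le r_j\le\sqrt{\lambda_j}+2\gamma,\qquad|\hat\pi_j-\pi_j|\le(1-\pi_j)\gamma/2.\tag{A15}$$

By (A14), $\gamma=o_{\mathbb P}(\sqrt{bV})$.

*The weights.* Let $\hat V$ be the minimum in Step 4. We construct a candidate from the minimizer $f$ of (4). Discard its mass in the first stratum, and move the mass of every other stratum down by one stratum. Spread the mass above the last stratum evenly over all $J^2$ strata. Call the resulting masses $p_j$.

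By (A9), $\sum p_j\ge1-N_*Vw_1=1-O_{\mathbb P}(1/J)$. Since mass only moves down, $\sum p_j\sqrt{\lambda_j}\le\mu$. The Cauchy–Schwarz and triangle inequalities give

$$\Big(\sum_j p_j^2/w\Big)^{1/2}\le(1+o_{\mathbb P}(1))\Big(\int f^2\Big)^{1/2}+(J\hat t)^{-1/2},$$

and $1/(J\hat t)=o_{\mathbb P}(N_*V)$. Using the candidate $p_j/(w\sum_i p_i)$ and (A15), we obtain

$$\hat V\le(1+o_{\mathbb P}(1))V.\tag{A16}$$

The argument for (A9) also gives $f_j\le\hat N\hat V$. Together with $\hat\mu^2\le b\hat V$ and $r_j\ge\gamma$, this yields

$$B=O_{\mathbb P}\big(nV+n\sqrt V/J^3\big)=o_{\mathbb P}(\sigma).$$

*The interval.* The expected number of inspections in Step 5 is

$$n'\sum_j\frac{\rho w_je_j}{1-\pi_j}\le(1-\delta+o_{\mathbb P}(1))b.$$

The budget is therefore respected with probability tending to one.

Within stratum $j$, write $\psi_i=f_j\{(1-O_i)-(\xi_i/e_j-1)(O_i-\hat\pi_j)\}$. By (A15), its conditional second moment is

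$$f_j^2\big[1-\pi_j+(1/e_j-1)\{\pi_j(1-\pi_j)+(\pi_j-\hat\pi_j)^2\}\big]\le f_j^2\big[1-\pi_j+(1/e_j-1)(1-\pi_j)^2r_j^2\big].$$

The second term vanishes if $e_j=1$. Substituting the formula for $e_j$ otherwise, and summing over strata, gives

$$\mathbb E\sum\psi_i^2\le(1+o_{\mathbb P}(1))(n'\rho)^2\Big\{\frac{w\sum_j f_j^2}{n'\rho}+\frac{\hat\mu^2}{(1-\delta)b}\Big\}.$$

Also $\mathbb E\sum\hat f(X_i)^2=(1+o_{\mathbb P}(1))m'w\sum_jf_j^2$. Since $B=o_{\mathbb P}(\sigma)$, the expression under the square root in Step 6 differs from its mean by $o_{\mathbb P}(\sigma^2)$, uniformly in $l$. In particular, the right side of that test is $O_{\mathbb P}(\sigma)=o_{\mathbb P}(n)$.

By Chebyshev's inequality, $\sum\hat f(X_i)/m'\to1$ and $\sum\psi_i/(n'\rho)\to1$. Every retained $l$ therefore equals $(1+o_{\mathbb P}(1))n'\rho$. For such $l$, (A16) bounds the right side of the test by

$$(z_\delta+o_{\mathbb P}(1))\,n'\rho\sqrt{V/(1-\delta)}.$$

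Rescaling by $n/n'$ and adding the margin, which is $O(\sqrt n)=o(\sigma)$, we conclude that

$$U-L\le\Big(\frac{2z_\delta}{\sqrt{1-\delta}}+o_{\mathbb P}(1)\Big)\sigma.$$

The constant tends to $2z$ as $\delta\downarrow0$. ∎
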